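# Stepsize Bounds for Bregman Projection Methods for Pseudo-monotone Variational Inequalities, with the Sharp Exponent 3/4 in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract** Projection methods for non-Lipschitz variational inequalities rely on an Armijo search, and their Bregman versions leave the convex kernel free. For the gradient of a convex function on $\mathbb R^d$, a kernel adapted to the operator makes the search superfluous on every feasible set. We show that this fails for pseudo-monotone operators. In every reflexive Banach space of dimension at least two, and for every modulus $\omega$ with $\omega(r)/r\to\infty$ as $r\downarrow0$, we construct a pseudo-monotone operator with modulus $\omega$ such that, for each kernel, the accepted steps tend to zero at the solution on some feasible segment. We then consider $C^1$ pseudo-monotone operators that are bounded by one and $L$-Lipschitz on a fixed ball. In the worst case, no normalized kernel guarantees, on all feasible sets, an effective step of larger order than $L^{-3/4}$. In the plane this exponent is sharp: each such operator has a normalized kernel for which a step of this order is accepted on every feasible subset of the unit disc, once the residual is small. Quadratic kernels guarantee only the order $L^{-1}$. The bounds carry over to equilibrium problems.

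**Keywords** Variational inequality · Pseudo-monotone operator · Bregman distance · Line search · Lower bound

**Mathematics Subject Classification** 65K15 · 47J25 · 90C33 · 26B25

## 1 Introduction

Variational inequalities (VI) entered analysis through the work of Fichera [1] and Stampacchia [2] on unilateral problems. The standard algorithm for them, the extragradient method of Korpelevich [3], takes steps of order $1/L$, where $L$ is a Lipschitz constant of the operator $A$.

Iusem and Svaiter [4] replaced this constant by an Armijo search along a feasible segment. Iusem and Nasri [5] carried the idea to Banach spaces by means of Bregman distances, and Kanzow and Shehu [6] combined it with Halpern anchoring. Jolaoso, Taiwo, Alakoya and Mewomo [7] proposed an anchored Bregman version for continuous pseudo-monotone operators on reflexive spaces.

The price of this generality is that the accepted steps may become arbitrarily small. However, the method of [7] has a free ingredient, the convex kernel $f$ that defines the Bregman distance. In convex minimization this freedom can replace Lipschitz continuity altogether, as shown by Bauschke, Bolte and Teboulle [8] and by Lu, Freund and Nesterov [9]. Analogous compatibility conditions for monotone VI appear in [10,11], where a suitable kernel is either assumed or built for a structured class of problems. Recent Euclidean methods either assume local Lipschitz continuity [12] or keep a line search [13].

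For a pseudo-monotone operator there is no obvious kernel. Even nested convex sets need not be the sublevel sets of a convex function [14]. This does not exclude a good kernel, since its level sets are not prescribed. We know of no earlier stepsize obstruction for pseudo-monotone operators that covers all kernels, and of no general improvement on the order $1/L$ for them.

Motivated by [7–10], we ask how far the stepsize of [7] can be improved by choosing $f$ with full knowledge of $A$. As in the gradient case, the kernel should serve all feasible sets. We obtain three results.

- In dimension at least two, no modulus of continuity $\omega$ with $\omega(r)/r\to\infty$ guarantees a kernel whose steps stay away from zero (Theorem 3.1).
- For $C^1$ operators bounded by one and $L$-Lipschitz on the ball of radius three, the best normalized kernel can be limited to effective steps of order $L^{-3/4}$ (Theorem 3.2).
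- In the plane this order is attained for every such operator, on all feasible subsets of the unit disc, once the residual is small (Theorem 3.3).

In the first two results the feasible set is chosen after the kernel. Example 5.2 gives a single unconstrained problem, with a much rougher operator, on which no kernel keeps the steps away from zero. Our results concern the line search only and do not use the convergence theorem of [7].

The examples use lamination, a device from the study of microstructure [15]. The kernel is obtained by Perron's method [16]. Its size is estimated with contact sets and sections, tools from the theory of the Monge–Ampère equation [17].

## 2 Preliminaries

Let $E$ be a real reflexive Banach space and $B_R$ its closed ball of radius $R$ about the origin. The plane $\mathbb R^2$ carries the Euclidean norm $|\cdot|$. We write $|Z|$ for the Lebesgue measure of a set $Z$, and $H[v]=\langle Hv,v\rangle$ for a matrix $H$. The notation $X\lesssim Y$ means $X\le cY$ with an absolute constant $c$.

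Given a nonempty, closed and convex set $C\subset E$ and a continuous operator $A:E\to E^*$, the VI asks for $x^*\in C$ such that
$$\langle Ax^*,y-x^*\rangle\ge0\qquad\forall y\in C.\tag{1}$$
Its solution set is $VI(C,A)$.

**Definition 2.1** [18] The operator $A$ is *pseudo-monotone* on a set if, for all $x,y$ in that set, $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$. For $L\ge1$, let $\mathcal P_L(E)$ be the class of $C^1$ operators that are pseudo-monotone on an open ball containing $B_3$ and satisfy $\|Ax\|\le1$ and $\|DA(x)\|\le L$ on $B_3$.

**Definition 2.2** A *kernel* is a function $f:E\to\mathbb R$ satisfying the assumptions of [7]: it is Legendre, $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$, and it is bounded, uniformly Fréchet differentiable and totally convex on bounded sets. Its Bregman distance is
$$D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle.$$
The kernel is *normalized* if $D_f\le1$ on $B_1\times B_1$.

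Every kernel is differentiable and strictly convex. Every strongly convex $C^1$ function on $\mathbb R^d$ is a kernel.

**Lemma 2.1** (Alexandrov; see [19, Chap. 6], [20, Chap. 13]) *Let $F$ be convex on an open convex subset of $\mathbb R^2$, with mollifications $F_\varepsilon$. Its distributional Hessian is a positive semidefinite matrix measure. Denote the density of the absolutely continuous part by $D^2F$. At almost every $x$, the function $F$ has a second-order expansion with Hessian $D^2F(x)$, and*
$$\nabla F_\varepsilon(x)\to\nabla F(x),\qquad D^2F_\varepsilon(x)\to D^2F(x).$$
*If $F$ is differentiable, then $\nabla F$ has derivative $D^2F$ almost everywhere.*

**Lemma 2.2** (see [21], [19] and [17], respectively)

(i) *Let $\Theta\ge0$ be integrable on $\mathbb R$. The endpoints of intervals on which the mean of $\Theta$ exceeds $\alpha>0$ form a set of measure $\lesssim\alpha^{-1}\int\Theta$.*

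(ii) *For Radon measures $\nu,m$ on $\mathbb R$, the ratio $\nu([x-r,x+r])/m([x-r,x+r])$ has a finite limit as $r\downarrow0$, for $m$-almost every $x$.*

(iii) *Every convex body in the plane contains an ellipse whose concentric double contains the body.*

**Definition 2.3** A *profile of height $k\ge1$ and period $\delta>0$* is a smooth $\delta$-periodic function $g:\mathbb R\to[0,k]$ of mean one that equals $k$ on the *plateau* $\delta\mathbb Z+[-\delta/(4k),\delta/(4k)]$. Its *corrector* is $\psi(r)=\int_0^r(g-1)$.

Profiles exist for all $k\ge1$ and $\delta>0$, and $|\psi|\le\delta$.

**Remark 2.1** Let $\dim E\ge2$. An Auerbach basis of a plane in $E$ and the Hahn–Banach theorem give linear maps $\iota:\mathbb R^2\to E$ and $\Pi:E\to\mathbb R^2$ with $\Pi\iota=I$, $\|\iota\|\le1$ and $\|\Pi\|\le2$. If $A$ is continuous and pseudo-monotone on $\mathbb R^2$, then $\Pi^*A\Pi$ is pseudo-monotone and weak-to-norm continuous on $E$. Moreover, $\langle\Pi^*A\Pi\iota x,\iota v\rangle=\langle Ax,v\rangle$.

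## 3 Main Results

We first state the line search of [7, Algorithm 3.1, Steps 1 and 2].

**Algorithm 3.1**

**Step 0:** Take a kernel $f$, a point $x\in C$, and parameters $\lambda,s>0$ and $\gamma,\sigma\in\,]0,1[$.

**Step 1:** Compute
$$z=\operatorname*{argmin}_{y\in C}\{\lambda\langle Ax,y\rangle+D_f(y,x)\},$$
which is the Bregman projection of $\nabla f^*(\nabla f(x)-\lambda Ax)$ onto $C$.

**Step 2:** If $z=x$, stop. Otherwise, let $t(x)$ be the largest $t\in\{s,s\gamma,s\gamma^2,\dots\}$ such that
$$\lambda\langle A(x+t(z-x)),x-z\rangle\ge\sigma D_f(z,x).\tag{2}$$

**Remark 3.1** Since $x\in C$, the optimality of $z$ gives
$$\lambda\langle Ax,x-z\rangle\ge\Delta:=\langle\nabla f(z)-\nabla f(x),z-x\rangle\ge D_f(z,x).\tag{3}$$
Hence the search terminates. Feasibility is needed here: if $C=[0,\infty[$, $A\equiv1$ and $x=-1$, then (2) never holds.

Multiplying $f$ and $\lambda$ by the same positive number does not change the algorithm. We therefore compare kernels by normalizing them and measuring the *effective step* $\lambda t(x)$. The *residual* is $\|z-x\|$.

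**Lemma 3.1** *Let $C=\{x^*+rv:|r|\le\rho\}$ with $\rho>0$, and put*
$$a(r)=\langle A(x^*+rv),v\rangle,\qquad\varphi(r)=D_f(x^*+rv,x^*).$$
*Suppose that $ra(r)>0$ for all real $r\ne0$. Then $VI(C,A)=\{x^*\}$. Moreover, if $N>0$, $0<|r|\le\rho$, $|r-Nr|\le\rho$ and*
$$\lambda|a(r)|\ge|\varphi'(r)-\varphi'(r-Nr)|,\tag{4}$$
*then $t(x^*+rv)<1/N$.*

*Proof* The first assertion follows from the sign of $a$. For the second, assume by symmetry that $r>0$, and write $z=x^*+r'v$. The number $r'$ minimizes over $[-\rho,\rho]$ a strictly convex function with derivative $\lambda a(r)+\varphi'(\cdot)-\varphi'(r)$. By (4), this derivative is nonnegative at $r-Nr$, so $r-r'\ge Nr$. The test (2) forces $a(r-t(r-r'))>0$. Thus $t<r/(r-r')\le1/N$. □

**Theorem 3.1** *Let $\dim E\ge2$. Let $\omega:\,]0,\infty[\,\to\,]0,\infty[$ be nondecreasing, with $\omega(r)/r\to\infty$ as $r\downarrow0$. There is a bounded, weak-to-norm continuous, pseudo-monotone operator $A:E\to E^*$ such that*
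$$\|Ax-Ay\|\le\omega(\|x-y\|)\qquad(x\ne y)$$
*and the following holds. For every kernel $f$ there is a segment $C$ with $VI(C,A)=\{x^*\}$ and*
$$t(x)\to0\qquad\text{as }x\to x^*,\ x\in C\setminus\{x^*\}.$$
*For each $\lambda_0>0$, the convergence is uniform in $s,\gamma,\sigma$ and $\lambda\ge\lambda_0$.*

*Proof* By Remark 2.1, we may work in the plane with a differentiable, strictly convex $f$. It suffices to obtain the modulus $\omega$ up to a constant factor, since $A$ can be rescaled at the end.

*Step 1: The operator.* Put $\ell_j(x)=x_1+(-1)^jx_2$. For $j\ge1$, we choose profiles $g_j$ of height $64$ and period $\delta_j$, with correctors $\psi_j$, and set
$$G_0=1,\qquad G_j=G_{j-1}\,g_j(\ell_j),\qquad q_j=2^{-j}G_{j-1}\psi_j(\ell_j),\qquad r_j=\delta_j/512.$$
The periods are chosen successively so that:

- $\delta_j\sup|\nabla G_{j-1}|\le\frac12$;
- $64^jr\le2^{-j}\omega(r)$ for $0<r\le\delta_j$;
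- $r_{j-1}/\delta_j$ is an integer, if $j\ge2$.

We have
$$\nabla q_j=2^{-j}(G_j-G_{j-1})\nabla\ell_j+2^{-j}\psi_j(\ell_j)\nabla G_{j-1},$$
and the last term has norm at most $2^{-j-1}$. Consequently,
$$|q_j(x)-q_j(y)|\le64^j\min\{|x-y|,\delta_j\}\le2^{-j}\omega(|x-y|).$$
The series $\sum q_j$ converges uniformly. Define
$$q=3x_1+\sum_{j\ge1}q_j,\qquad p=\tfrac14\tanh q,\qquad A=(p,1).$$
Then $A$ is bounded and continuous. Its modulus is at most $\min\{1,3r+\omega(r)\}$, and hence at most a constant multiple of $\omega(r)$.

Let $v=(1,v_2)$ with $|v_2|\le\frac14$. Then $\ell_j(v)\in[\frac34,\frac54]$, so $\ell_j(v)-\frac12\ell_{j+1}(v)\ge\frac18$. Summation by parts gives
$$\partial_v\Big(3x_1+\sum_{j=1}^nq_j\Big)\ge3-\frac58-\frac{|v|}2+\frac18\sum_{j=1}^n2^{-j}G_j.$$
Integrating and letting $n\to\infty$, we obtain, for all $x$, $r>0$ and $j\ge1$,
$$q(x+rv)-q(x)\ge r+2^{-j-3}\int_0^rG_j(x+r'v)\,dr'.\tag{5}$$

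Suppose that $\langle Ax,w\rangle\ge0>\langle A(x+w),w\rangle$, that is,
$$p(x)w_1\ge-w_2>p(x+w)w_1.$$
Then $w_1\ne0$ and $|w_2|\le|w_1|/4$. By (5), $(p(x+w)-p(x))w_1>0$, a contradiction. Hence $A$ is pseudo-monotone.

*Step 2: Two Cantor measures.* Let $I_j=\delta_j\mathbb Z+[-r_j,r_j]$. For $i=1,2$, let $m_i$ be a weak cluster point, as $n\to\infty$, of the measures on $[0,\delta_1]$ with densities
$$\prod_{j\le n,\ j\equiv i\ (\mathrm{mod}\,2)}256\cdot\mathbf 1_{I_j}.$$
On each open cell of the grid $\delta_{j+1}\mathbb Z$, the factors of index at most $j$ are constant, and the later factors do not change the mass. Therefore $m_i$ has mass $\delta_1$ and is supported in $\bigcap_{j\equiv i}I_j$. There are at most $(j+1)/2$ factors of index at most $j$, so
$$m_i(J)\le3\cdot16^{j+1}|J|\quad\text{for every interval }J\text{ with }|J|\ge\delta_{j+1}.\tag{6}$$

*Step 3: The segment.* Let $d_1,d_2$ be the basis dual to $\ell_1,\ell_2$. On each line parallel to $d_i$, the continuous increasing function $\partial_{d_i}f$ defines a Radon measure. We apply Lemma 2.2(ii) on each such line, and then Fubini's theorem for $m_1\otimes m_2$. This gives a point $x^*$, with $\ell_j(x^*)\in I_j$ for all $j$, and a number $\Lambda$ such that
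$$D_f(x^*\pm\varrho d_i,x^*)\le\Lambda\varrho\,m_i\big([\ell_i(x^*)-\varrho,\ell_i(x^*)+\varrho]\big)\tag{7}$$
for $i=1,2$ and all small $\varrho>0$.

Take $v=(1,-p(x^*))$ and $C=x^*+[-1,1]v$. Then $a(r)=p(x^*+rv)-p(x^*)$, which has the sign of $r$ by (5).

Fix $N\ge2$, and let $r_{j+1}/2<|r|\le r_j/2$ with $j$ large. For $k\le j$, the function $\ell_k$ maps the segment $[x^*,x^*+rv]$ into the plateau of $g_k$. Thus $G_j=64^j$ on this segment, and (5) yields
$$|a(r)|\ge c\,32^j|r|,$$
with $c>0$ independent of $j$.

On the other hand, $v/2$ is a convex combination of $d_1$ and $d_2$. Use (7) with $\varrho=4N|r|\ge\delta_{j+2}$, and (6) with $j+1$ in place of $j$. We get $\varphi(\pm2N|r|)\lesssim\Lambda16^jN^2r^2$. Since $\varphi$ is convex and $\varphi\ge\varphi(0)=0$,
$$|\varphi'(r)-\varphi'(r-Nr)|\le\frac{\varphi(2N|r|)+\varphi(-2N|r|)}{N|r|}\lesssim\Lambda N16^j|r|.$$
So (4) holds for all $\lambda\ge\lambda_0$ once $j$ is large. As $N$ is arbitrary, Lemma 3.1 completes the proof. □

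**Remark 3.2** For fixed $s$ and $\gamma$, the number of backtracking steps therefore tends to infinity along every feasible sequence that converges to $x^*$ without reaching it. One may take $\omega(r)=r\ln(e+1/r)$.

The condition on $\omega$ cannot be dropped. If $A$ is $L$-Lipschitz on a Hilbert space and $f=\frac12\|\cdot\|^2$, then (3) shows that (2) holds whenever $\lambda t\le(1-\sigma)/L$.

The next theorem gives the quantitative form of the obstruction.

**Theorem 3.2** *There is an absolute constant $c_1$ with the following property. Let $\dim E\ge2$ and $L\ge1$. There is a $C^\infty$ operator $A\in\mathcal P_L(E)$, pseudo-monotone on all of $E$, such that every normalized kernel admits a segment $C\subset B_1$ with $VI(C,A)=\{x^*\}$ and*
$$\lambda\,t(x)\le c_1L^{-3/4}$$
*for all $x\in C\setminus\{x^*\}$ in a neighbourhood of $x^*$. The neighbourhood can be chosen uniformly in $s,\gamma,\sigma$, and for $\lambda$ in any compact subset of $]0,\infty[$.*

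*Proof* Again we work in the plane. Put
$$\mu=L^{1/4},\qquad\ell(x)=x_1+\mu\big(x_2+\tfrac12x_1^2\big).$$
Choose a profile $g_1$ of height $\mu^3$, and then a profile $g_2$ of height $\mu$, with correctors $\psi_1,\psi_2$. Set
$$P=\tfrac12\psi_1(\ell)+\tfrac14g_1(\ell)\psi_2(x_1),\qquad p=x_1+P.$$
We take the periods $\delta_1,\delta_2$ so small that $|P|\le1/(2\mu)$ and $\delta_2\sup|g_1'|\le\frac13$. We also require $\mu/(8\delta_1)$ and $1/(8\delta_2)$ to be integers.

On $B_6$ we have $|p|\lesssim1$, $|\nabla\ell|\lesssim\mu$ and $|\nabla p|\lesssim\mu^4=L$. Let $A=c_0(p,1)$, where the absolute constant $c_0>0$ is so small that the lift of $A$ in Remark 2.1 satisfies the bounds in Definition 2.1.

The vector $\tau=(1,-p)$ is orthogonal to $A$, and $\partial_\tau\ell=1-\mu P\in[\frac12,\frac32]$. Hence
$$\begin{aligned}c_0^{-1}DA[\tau]&=1+\tfrac12(g_1-1)\partial_\tau\ell+\tfrac14g_1(g_2-1)+\tfrac14g_1'\psi_2\,\partial_\tau\ell\\&\ge\tfrac18+\tfrac14g_1(\ell)g_2(x_1).\end{aligned}\tag{8}$$
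For $w\ne0$, the function $r\mapsto\langle A(x+rw),w\rangle$ therefore has a positive derivative at each of its zeros. It has at most one zero, where it passes from negative to positive values. Thus $A$ is pseudo-monotone.

Let $f$ be normalized. After subtracting an affine function, we have $0\le f\le1$ on $B_1$, so $|\nabla f|\le2$ on $B_{1/2}$. The coordinates $(x_1,\ell/\mu)$ preserve area. Let $R\subset B_{1/4}$ be the set where both coordinates lie in $[0,\frac18]$. Let $\Sigma_1$ be the part of $R$ where $\ell$ lies in the plateau of $g_1$, and $\Sigma_2$ the part where $x_1$ lies in the plateau of $g_2$. Then
$$|\Sigma_1\cap\Sigma_2|=\frac1{256\,\mu^4}.$$

A level curve of $\ell$, parametrized by $x_1$, has velocity $Y=(1,-x_1-1/\mu)$. For smooth $f$, along this curve,
$$\frac d{dx_1}\langle\nabla f,Y\rangle=D^2f[Y]-\partial_2f.$$
So the integral of $D^2f[Y]$ over each level curve in $R$ is $\lesssim1$. The same is true of the integral of $\partial_{22}f$ over each vertical segment in $R$. Therefore
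$$\int_{\Sigma_1}D^2f[Y]\lesssim\mu^{-3},\qquad\int_{\Sigma_2}\partial_{22}f\lesssim\mu^{-1}.$$
Both estimates pass to a general $f$ by Lemma 2.1 and Fatou's lemma.

Since $\tau-Y=(0,1/\mu-P)$, we have
$$D^2f[\tau]\le2D^2f[Y]+8\mu^{-2}\partial_{22}f.$$
The mean of $D^2f[\tau]$ over $\Sigma_1\cap\Sigma_2$ is thus $\lesssim\mu$. Choose a point $x^*$ of this set at which $\nabla f$ is differentiable and $D^2f[\tau]\lesssim\mu$. Put $v=\tau(x^*)$ and $C=x^*+[-\frac14,\frac14]v$. In the notation of Lemma 3.1, (8) gives
$$a'(0)\ge c_0\mu^4/4,\qquad\varphi''(0)\lesssim\mu.$$
For a large absolute constant $c_1$, the number $\theta=c_1\mu^{-3}$ exceeds $\varphi''(0)/a'(0)$. First-order expansion shows that (4) holds with $N=\lambda/\theta$ for all small $r$, uniformly for $\lambda$ in a compact subset of $]0,\infty[$. Hence $\lambda t(x)<\theta$. □

We now show that the exponent $3/4$ is exact in the plane. Until Theorem 3.3, fix $A\in\mathcal P_L(\mathbb R^2)$ and put
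$$V=L^{3/4},\qquad\Omega=\operatorname{int}B_2.$$
Call a unit vector $v$ *tangent at $x$* if $\langle Ax,v\rangle=0$, and let
$$\kappa(x)=\max\{DA(x)[v]:v\text{ is tangent at }x\}.$$
We seek a convex function with gradient $\lesssim V$ whose Hessian exceeds $DA$ in all tangent directions.

**Lemma 3.2** *On $B_3$ we have $DA(x)[v]\ge0$ for every tangent $v$. Moreover, $\kappa=0$ almost everywhere on $\{A=0\}$, and $\int_{B_3}\kappa\le6\pi$.*

*Proof* The first assertion is the usual first-order condition [22]. It follows from $r\langle A(x+rv),v\rangle\ge0$ for small $r$. The second holds because $DA=0$ almost everywhere on $\{A=0\}$.

Where $A\ne0$, the field $n=A/|A|$ satisfies $\operatorname{div}n=\kappa/|A|\ge\kappa$. Let $O$ be the zero set of $A$ in $B_3$, and put
$$\chi_\varepsilon=\min\{1,(\operatorname{dist}(\cdot,O)/\varepsilon-1)^+\},$$
with $\chi_\varepsilon=1$ if $O$ is empty. For $\bar x\in O$, pseudo-monotonicity gives $\langle Ax,x-\bar x\rangle\ge0$. So $\langle n,\nabla\chi_\varepsilon\rangle\ge0$ almost everywhere, and
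$$\int_{B_3}\chi_\varepsilon\kappa\le\int_{B_3}\operatorname{div}(\chi_\varepsilon n)\le6\pi.$$
Let $\varepsilon\downarrow0$. □

The next lemma majorizes $DA$, in tangent directions, by derivatives of monotone maps. A single small exceptional set serves all of these maps.

**Lemma 3.3** *There is an open set $Z\subset\Omega$, containing $\Omega\cap\{\kappa>V\}$ and satisfying $|Z|\lesssim1/V$, with the following property. For every orthonormal basis $e,e^\perp$ and every power of two $\eta\in[L^{-1/4},1]$, there is a $C^1$ map $M=M_1e+M_2e^\perp$ such that:*

(i) *on $B_2$ we have $DM[v]\ge0$ for all $v$, and $DM[v]\ge DA[v]$ for tangent $v$;*

(ii) *if $x_0\in\Omega\setminus Z$ and $y=x_0+w_1e+w_2e^\perp\in B_2$, then*
$$|M_1(y)-M_1(x_0)|\lesssim L(\eta|w_1|+|w_2|),\qquad|M_2(y)-M_2(x_0)|\lesssim L\eta^{-2}|w_2|.$$

*Proof* Fix a smooth odd function $\chi$ with $\chi(r)=r$ on $[-1,1]$, $0\le\chi'\le1$, and $\chi'=0$ outside $[-2,2]$. For each $\eta$, let $\mathcal D_\eta$ consist of $8/\eta$ equally spaced unit vectors. For $d\in\mathcal D_\eta$ and $\varepsilon>0$, define
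$$W=3\eta\sqrt{|A|^2+\varepsilon^2},\qquad p=W\chi\big(\langle A,d\rangle/W\big),\qquad\theta=\chi'\big(\langle A,d\rangle/W\big).$$
The function $\chi(r)-r\chi'(r)$ is bounded and $|\nabla W|\le3\eta L$ on $B_3$. Hence, on $B_3$,
$$|\nabla p-\theta\,DA^{\mathsf T}d|\lesssim\eta L,\qquad|\nabla p|\lesssim L.\tag{9}$$

Within $B_3$, the function $\theta$ vanishes outside $U_\varepsilon=B_3\cap\{|\langle A,d\rangle|\le2W\}$. As $\varepsilon\downarrow0$, these compact sets decrease to
$$U_0=B_3\cap\{|\langle A,d\rangle|\le6\eta|A|\}.$$
At each point of $U_0$, some tangent vector lies within $9\eta$ of $d$. Therefore
$$-18\eta L\le DA[d]\le\kappa+18\eta L\quad\text{on }U_0.$$
Put $\Theta=(DA[d]-18\eta L)^+\mathbf 1_{U_\varepsilon}$. There are finitely many pairs $(\eta,d)$. By compactness and dominated convergence, we can fix $\varepsilon$ so that, for all of them,
$$\theta\,DA[d]\ge-19\eta L\ \text{ on }B_3,\qquad\int\Theta\le\eta+\int_{U_0}\kappa.\tag{10}$$
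In particular, $|\partial_dp|\lesssim\Theta+\eta L$ on $B_3$.

For fixed $\eta$, a point with $A\ne0$ belongs to $U_0$ for only a bounded number of $d\in\mathcal D_\eta$. By Lemma 3.2 and (10),
$$\sum_{d\in\mathcal D_\eta}\int\Theta\lesssim1.$$
Let $Z_{\eta,d}$ be the set of endpoints of segments parallel to $d$ on which the mean of $\Theta$ exceeds $\eta L$. Lemma 2.2(i) and Fubini's theorem give $\sum_d|Z_{\eta,d}|\lesssim1/(\eta L)$. The sum of these bounds over $\eta$ is $\lesssim1/V$. Also, $|\Omega\cap\{\kappa>V\}|\le6\pi/V$. Choose an open set $Z\subset\Omega$, of area $\lesssim1/V$, that contains the parts of all these sets lying in $\Omega$.

Given $e$ and $\eta$, pick $d\in\mathcal D_\eta$ with $|d-e|\le\eta$. With the corresponding $p$, set
$$M_1(x)=p(x)+K\eta L\langle x,e\rangle,\qquad M_2(x)=KL\eta^{-2}\langle x,e^\perp\rangle,$$
where $K$ is a large absolute constant.

To prove (i), let $\beta=(\theta\,DA[d])^+\le L$. By (9) and (10), $\partial_ep\ge\beta-c\eta L$ with $c$ absolute. Let $v=v_1e+v_2e^\perp$ be a unit vector. We have
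$$|v_1v_2|\le\eta v_1^2+\eta^{-2}v_2^2,\qquad\beta v_1^2\ge\beta-Lv_2^2.$$
For $K$ large enough, it follows that
$$DM[v]\ge\beta+6\eta L+L\eta^{-2}v_2^2\ge0.$$
If $|v_2|\ge\eta$, this is at least $L\ge DA[v]$. If $|v_2|<\eta$ and $v$ is tangent, then one of $\pm v$ lies within $3\eta$ of $d$. In that case $|\langle A,d\rangle|\le W$, so $\theta=1$ and $DA[v]\le\beta+6\eta L$.

To prove (ii), let $y'=x_0+\langle y-x_0,d\rangle d$. Then $|y'|^2\le8$, so $y'\in B_3$. Since $x_0\notin Z_{\eta,d}$,
$$|p(y')-p(x_0)|\lesssim\eta L|y-x_0|.$$
Moreover, $|y-y'|\le|w_2|+\eta|y-x_0|$. Now (9) gives the estimate for $M_1$, and the estimate for $M_2$ is immediate. □

Let $\mathcal K(x)$ be the set of symmetric positive definite matrices $H$ such that $H[v]>DA(x)[v]$ for all $v$ tangent at $x$. This set is convex and stable under addition of positive semidefinite matrices. By compactness of the unit circle, $\{(x,H):H\in\mathcal K(x)\}$ is open.

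Let $\mathcal F$ be the family of functions $g:\Omega\to\,]-\infty,0]$ with the following property: every point has a neighbourhood $U$ on which $g$ is a maximum of finitely many quadratic polynomials with Hessians in $\bigcap_{y\in U}\mathcal K(y)$. These functions are convex. The family is closed under finite maxima and contains $L(|x|^2-4)$. Hence
$$F=\sup_{g\in\mathcal F}g$$
extends to a continuous convex function on $B_2$ that vanishes on $\partial B_2$.

**Lemma 3.4** *Let $x\in\Omega$ with $F(x)<0$. If $q$ is a quadratic polynomial with $q(x)=F(x)$ and $q\le F$ near $x$, then $D^2q\notin\mathcal K(x)$.*

*Proof* Suppose otherwise, and subtract a small multiple of $|\cdot-x|^2$ from $q$. There is then a closed disc $U\subset\Omega$ about $x$ such that $q<0$ on $U$, $q<F$ on $\partial U$, and $D^2q\in\mathcal K(y)$ for all $y\in U$. By compactness, some $g\in\mathcal F$ satisfies $g>q$ on $\partial U$. For small $\delta>0$, the function equal to $\max\{g,q+\delta\}$ on $U$ and to $g$ elsewhere belongs to $\mathcal F$. It exceeds $F$ at $x$, which is impossible. □

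**Lemma 3.5** *The number $m=-F(0)$ satisfies $m\lesssim V$.*

*Proof* We may assume that $m/V$ exceeds a large absolute constant. Since $m\le4L$, the number $V$ is then large as well, and so $|Z|<4\pi/25$. Convexity gives $-2m\le F<0$ on $\Omega$. Put
$$F^*(\xi)=\max_{x\in B_2}\{\langle\xi,x\rangle-F(x)\},\qquad G_\xi(x)=F(x)-\langle\xi,x\rangle+F^*(\xi)\ge0.$$
For $|\xi|\le m/8$, we have $G_\xi\ge3m/4$ on $\partial B_2$ and $G_\xi\le5m/2$ on $B_2$.

*Step 1: A large set of slopes.* For each $\zeta$ with $|\zeta|\le m/16$, choose a minimizer $y_\zeta$ over $B_2$ of
$$F(x)-\frac m{64}|x|^2-\langle\zeta,x\rangle,$$
and put $\xi=\zeta+\frac m{32}y_\zeta$. Since $\langle\zeta-\zeta',y_\zeta-y_{\zeta'}\rangle\ge0$, the map $\zeta\mapsto\xi$ does not decrease distances. Its image $\Xi\subset B_{m/8}$ therefore has outer measure at least $\pi(m/16)^2$.

Writing $x_\xi=y_\zeta$, we have
$$G_\xi(x_\xi)=0,\qquad G_\xi(x)\ge\frac m{64}|x-x_\xi|^2\quad(x\in B_2).\tag{11}$$
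Thus $x_\xi\in\Omega$. Lemma 3.4 gives $\kappa(x_\xi)\ge m/32>V$, so $x_\xi\in Z$.

*Step 2: Sections.* For $\xi\in\Xi$, define
$$h=h(\xi)=\min_{B_2\setminus Z}G_\xi>0,\qquad S=\{x\in B_2:G_\xi(x)\le h\}.$$
By convexity, $G_\xi\le m/2$ on the disc $x_\xi+\frac15(B_2-x_\xi)$, whose area exceeds $|Z|$. Hence $h\le m/2$, and $S$ is a convex body contained in $\Omega$. Its interior lies in $Z$, while $S$ itself contains a point $x_0\notin Z$.

Let $\mathcal E_\xi\subset S$ be an ellipse given by Lemma 2.2(iii), with semiaxes $a\ge b$ in directions $e,e^\perp$. Put
$$H_1=h/a^2,\qquad H_2=h/b^2.$$
By (11), $H_2\ge H_1\ge m/64$. We claim that
$$H_1^2H_2\lesssim L^3.\tag{12}$$

*Step 3: Proof of (12).* Let $\eta\in[L^{-1/4},1]$ be a power of two, and take $M$ from Lemma 3.3. Consider the rectangle
$$R=\Big\{\xi+w_1e+w_2e^\perp:|w_1|\le\frac h{10a},\ |w_2|\le\frac h{10b}\Big\}.$$
For $\zeta\in R$ and $x\in S$, we have $|\langle\zeta-\xi,x-x_\xi\rangle|\le4h/5$. So, for $\zeta$ in a neighbourhood of $R$, the convex function $G_\xi-\langle\zeta-\xi,\cdot-x_\xi\rangle$ vanishes at $x_\xi$ and is positive on $\partial S$. Its minimizers over $B_2$ form the subdifferential $\partial F^*(\zeta)$, which is therefore contained in $S$.

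Let $\zeta\in R$ be a point at which $F^*$ has a second-order expansion. Put $x=\nabla F^*(\zeta)$ and $Q=D^2F^*(\zeta)+\delta I$, with $\delta>0$. In the inequality $F(y)\ge\langle\zeta',y\rangle-F^*(\zeta')$, take $\zeta'=\zeta+Q^{-1}(y-x)$. For $y$ near $x$, this gives
$$F(y)\ge F(x)+\langle\zeta,y-x\rangle+\tfrac12Q^{-1}[y-x].$$
By Lemmas 3.4 and 3.3(i), some tangent vector $v$ satisfies $Q^{-1}[v]\le DM(x)[v]$.

The matrix $Q-vv^{\mathsf T}/Q^{-1}[v]$ is positive semidefinite, by the Cauchy–Schwarz inequality. So is the symmetric part of $DM(x)$. Consequently, $\operatorname{tr}(DM(x)Q)\ge1$. Letting $\delta\downarrow0$, we obtain
$$\operatorname{tr}\big(DM(\nabla F^*)\,D^2F^*\big)\ge1\quad\text{almost everywhere on }R.\tag{13}$$

Let $F^*_\varepsilon$ denote the mollifications of $F^*$. For small $\varepsilon$, we have $\nabla F^*_\varepsilon(R)\subset S$ and
$$\operatorname{div}(M\circ\nabla F^*_\varepsilon)=\operatorname{tr}\big(DM(\nabla F^*_\varepsilon)D^2F^*_\varepsilon\big)\ge0\quad\text{on }R.$$
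By the divergence theorem, the mean of this function over $R$ is at most
$$\frac{5a}h\operatorname{osc}_SM_1+\frac{5b}h\operatorname{osc}_SM_2.$$
Since $S$ contains $x_0\notin Z$, Lemma 3.3(ii) bounds this by an absolute multiple of $L(\eta a^2+ab+\eta^{-2}b^2)/h$. Also, $ab\le\eta a^2+\eta^{-2}b^2$. Lemma 2.1, Fatou's lemma and (13) now give
$$1\le c\Big(\frac{\eta L}{H_1}+\frac L{\eta^2H_2}\Big),\tag{14}$$
with an absolute constant $c$.

Choose $\eta$ to be the largest power of two not exceeding $\min\{1,H_1/(2cL)\}$. This choice is allowed, since $H_1\ge m/64\ge4cV$ implies $\eta\ge L^{-1/4}$. By (14), $H_2\le2cL/\eta^2$. If $\eta<1$, then $\eta>H_1/(4cL)$. If $\eta=1$, then $H_1\le H_2\le2cL$. In both cases (12) follows.

*Step 4: Covering.* Let $U_\xi\subset Z$ be the interior of the concentric half of $\mathcal E_\xi$. Group these sets according to the dyadic size of $h(\xi)$. Starting with the largest size, select from each group a maximal disjoint family that is also disjoint from the sets already selected. We obtain countably many disjoint sets $U_{\xi_i}$, with parameters $h_i,a_i,b_i$, such that every $U_\xi$ meets some $U_{\xi_i}$ with $h(\xi)\le2h_i$.

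Let $y$ be a common point of these two sets, and let $w$ belong to the translate of $U_{\xi_i}$ centred at the origin. Then $y+w\in\mathcal E_{\xi_i}$, and
$$\langle\xi-\xi_i,w\rangle=(G_{\xi_i}-G_\xi)(y+w)-(G_{\xi_i}-G_\xi)(y)\le h_i+h(\xi)\le3h_i.$$
Thus $\xi$ lies in an ellipse that depends only on $i$, with centre $\xi_i$ and semiaxes $6h_i/a_i$ and $6h_i/b_i$. These ellipses cover $\Xi$.

By (12) and $H_1\ge m/64$, we have $h_i^2/(a_ib_i)^2\lesssim L^3/m$. Hence
$$m^2\lesssim\sum_i\frac{h_i^2}{a_ib_i}\lesssim\frac{L^3}m\sum_i|U_{\xi_i}|\le\frac{L^3}m|Z|\lesssim\frac{L^3}{mV}=\frac{V^3}m.$$
This proves $m\lesssim V$. □

**Theorem 3.3** *There is an absolute constant $c_2>0$ with the following property. Every $A\in\mathcal P_L(\mathbb R^2)$ admits a normalized, strongly convex $C^2$ kernel $f$ such that, for each $\sigma\in\,]0,1[$, there is $\varepsilon>0$ for which the following holds. If $C\subset B_1$ is closed and convex, $x\in C$, and*
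$$0<\lambda\le c_2(1-\sigma)L^{-3/4},\qquad0<|z-x|\le\varepsilon,$$
*then (2) holds for all $t\in\,]0,1]$. In particular, for $s=1$ no backtracking occurs.*

*Proof* Choose $g\in\mathcal F$ with $g(0)\ge-m-1$. Then $-2(m+1)\le g\le0$. By Lemma 3.5, the Lipschitz constant of $g$ on $B_{7/4}$ is $\lesssim V$.

Let $\tilde g$ be a mollification of $g$ at a small scale $\delta<1/4$. By compactness, we may assume that each disc of radius $\delta$ centred at a point $x\in B_1$ lies in one of the neighbourhoods in the definition of $\mathcal F$. Almost everywhere on this disc, $D^2g$ takes one of finitely many values in $\mathcal K(x)$. The singular part of the Hessian is positive semidefinite. Hence $D^2\tilde g(x)\in\mathcal K(x)$.

Let $\vartheta$ be a smooth function equal to one on $B_{5/4}$ and supported in $B_{3/2}$. For large $K$, the function
$$f_0=\vartheta\tilde g+|x|^2+K\big((|x|^2-1)^+\big)^3$$
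is $C^2$ and satisfies $D^2f_0\succeq2I$ on $\mathbb R^2$. On $B_1$ we have $D^2f_0(x)\in\mathcal K(x)$ and $|\nabla f_0|\lesssim V$. So $f=c_2f_0/V$ is normalized for a small absolute $c_2$. By Remark 3.1, it suffices to prove the conclusion for $f_0$ and $\lambda\le1-\sigma$.

We show more generally that (3) implies (2), for $t\in\,]0,1]$, whenever $x,z\in B_1$ are sufficiently close. Suppose that (3) holds and (2) fails. Put $r=|z-x|$, $v=(z-x)/r$ and $y=x+t(z-x)$. Then
$$\lambda\langle Ay-Ax,z-x\rangle>(1-\sigma)\Delta.\tag{15}$$
Since $\Delta\ge2r^2$, this implies $\lambda\ge2(1-\sigma)/L$. Moreover,
$$0\le\lambda\langle Ax,x-z\rangle\le\sigma\Delta+\lambda Lr^2,$$
so $\langle Ax,v\rangle=O(r)$.

If such failures occurred with $r\to0$, a subsequence of the pairs $(x,v)$ would converge to some $(\bar x,\bar v)$ with $\bar v$ tangent at $\bar x\in B_1$. Divide (15) by $r^2$ and use $\lambda t\le1-\sigma$. In the limit we get
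$$DA(\bar x)[\bar v]\ge D^2f_0(\bar x)[\bar v],$$
which contradicts $D^2f_0(\bar x)\in\mathcal K(\bar x)$. □

## 4 Application to Equilibrium Problems

Let $g:E\times E\to\mathbb R$ satisfy $g(x,x)=0$, with $g(x,\cdot)$ convex and continuous. The equilibrium problem, treated in [7, Sect. 4], asks for $x^*\in C$ with $g(x^*,y)\ge0$ for all $y\in C$. The bifunction is *pseudo-monotone* if $g(x,y)\ge0$ implies $g(y,x)\le0$.

We use the standard form of the line search for this problem [23]. It computes
$$z=\operatorname*{argmin}_{y\in C}\{\lambda g(x,y)+D_f(y,x)\}$$
and backtracks until $y=x+t(z-x)$ satisfies
$$\lambda\big(g(y,x)-g(y,z)\big)\ge\sigma D_f(z,x).\tag{16}$$

**Theorem 4.1**

(i) *For the operators of Theorems 3.1 and 3.2, the bifunction $g(x,y)=\langle Ax,y-x\rangle$ is pseudo-monotone and jointly weakly continuous. The conclusions of those theorems hold for the search (16).*

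(ii) *Let $E=\mathbb R^2$, and let $g$ be pseudo-monotone and differentiable in its second variable, with partial gradient $\nabla_2g$. Suppose that $Ax=\nabla_2g(x,x)$ is $C^1$, with $|A|\le1$ and $\|DA\|\le L$ on $B_3$, where $L\ge1$. Then the conclusion of Theorem 3.3 holds for (16) with $t=1$.*

*Proof* (i) Here (16) coincides with (2), and the two definitions of $z$ agree. The bifunction is a continuous function of $(\Pi x,\Pi y)$, so it is weakly continuous.

(ii) Convexity gives $g(x,y)\ge\langle Ax,y-x\rangle$. If $\langle Ax,y-x\rangle\ge0$, then $g(x,y)\ge0$, and so $\langle Ay,x-y\rangle\le g(y,x)\le0$. Thus $A\in\mathcal P_L(\mathbb R^2)$.

Take the kernel of Theorem 3.3. The monotonicity of $\nabla_2g(x,\cdot)$ and the optimality of $z$ give
$$\lambda\langle Ax,x-z\rangle\ge\lambda\langle\nabla_2g(x,z),x-z\rangle\ge\Delta.$$
This is (3), the only property of $z$ used in the proof of Theorem 3.3. Hence
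$$\lambda g(z,x)\ge\lambda\langle Az,x-z\rangle\ge\sigma D_f(z,x).\qquad\square$$

## 5 Examples

**Example 5.1** We compare the order $L^{-3/4}$ with two familiar cases.

(a) Let $A=\nabla\Phi$ with $\Phi$ convex and $C^1$ on $\mathbb R^d$. In the spirit of [8,9], take $f=\Phi+|\cdot|^2$. For $t\le1$ and $y=x+t(z-x)$, we have $\langle Ay-Ax,z-x\rangle\le\Delta$. By (3), the test (2) holds on every feasible set whenever $\lambda\le1-\sigma$. If $|A|\le1$ on $B_1$, normalization costs only an absolute factor. The effective step is therefore independent of the modulus of continuity of $A$.

(b) Let $A$ be the planar operator of Theorem 3.2 and $f$ a normalized quadratic kernel. Then $D^2f\preceq\frac12I$, so $\varphi''(0)\lesssim1$ in the last paragraph of that proof. It follows that $\lambda t(x)\lesssim1/L$ near $x^*$. For this operator, the kernel of Theorem 3.3 improves on every quadratic kernel by a factor of order $L^{1/4}$.

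In the next example the kernel may depend on the feasible set as well as on the operator.

**Example 5.2** Let $C=E=\mathbb R^2$, and let $J$ be the rotation by $\pi/2$. Put $A0=0$ and, for $x\ne0$,
$$Ax=\frac{\phi(|x|)}{|x|}\,(Jx+|x|x),\qquad\phi(r)=\big(\ln\ln(16+1/r)\big)^{-1/2}.$$
The operator is continuous. It is pseudo-monotone because it is a pointwise positive multiple of a monotone operator, and $VI(C,A)=\{0\}$. We claim that, for every kernel and all fixed parameters,
$$\liminf_{x\to0}t(x)=0.$$

Assume that $f(0)=0$ and $\nabla f(0)=0$. Let $r_k=2^{-5^k}$, and let $x_k$ maximize $f$ on the circle $|x|=r_k$. Then $\nabla f(x_k)=M_kx_k/r_k$, where the numbers $M_k\ge f(x_k)/r_k$ are bounded. The corresponding point $z_k$ satisfies $\nabla f(z_k)=\nabla f(x_k)-\lambda Ax_k$, so
$$|\nabla f(z_k)|^2=\big(M_k-\lambda\phi(r_k)r_k\big)^2+\lambda^2\phi(r_k)^2.$$

Suppose that $|z_k|\le r_{k-1}^2$ for all large $k$. Since $0\le f\le f(x_{k-1})$ on $B_{r_{k-1}}$, convexity gives $|\nabla f(z_k)|\le M_{k-1}/(1-r_{k-1})$. Hence
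$$\lambda^2\phi(r_k)^2\le M_{k-1}^2-M_k^2+O(r_{k-1}).$$
The right-hand side has bounded partial sums, whereas $\phi(r_k)^2\sim1/(k\ln5)$. This contradiction shows that $|z_k|>r_k^{2/5}$ for infinitely many $k$.

An accepted point $y=x_k+t(z_k-x_k)$ satisfies $\langle Ay,x_k-y\rangle>0$. This gives $|y|^2<r_k(1+|y|)$, and so $|y|\le2r_k^{1/2}$. Along the subsequence just found,
$$t(x_k)=\frac{|y-x_k|}{|z_k-x_k|}\le\frac{3r_k^{1/2}}{r_k^{2/5}-r_k}\to0.$$

## 6 Conclusions

We have studied how much the choice of kernel can improve the line search of [7] at feasible points. Our findings are as follows.

(i) In dimension at least two, and for every modulus $\omega$ with $\omega(r)/r\to\infty$, there is a pseudo-monotone operator for which no kernel keeps the steps away from zero on all feasible sets. With a much rougher operator, every kernel fails on one fixed planar problem.

(ii) For $\mathcal P_L(\mathbb R^2)$, the best effective step that a normalized kernel can guarantee at small residuals, over all feasible subsets of the unit disc, has exact order $L^{-3/4}$. The obstruction holds in every reflexive space of dimension at least two.

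(iii) These bounds pass to the standard line search for pseudo-monotone equilibrium problems, under the assumptions of Theorem 4.1.

The kernel of Theorem 3.3 is not explicit, and its residual threshold depends on $A$. We have not determined whether the order $L^{-3/4}$ can be attained in $\mathbb R^d$ for $d\ge3$.
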